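\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,booktabs}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Using Cumulants to Estimate and Predict Binary Choice Models:\\ The Computational Cost of Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known guarantees for the support vector machine (SVM) and logistic regression as slope estimators in a binary choice model (BCM) require a linear conditional mean for the covariates and index dependence for the error. We give an estimator that needs neither condition and takes $n^{3+o(1)}$ operations on $n$ observations. It allows $m$ log-concave covariates, or many independent discrete ones, and a median zero error with unknown heteroskedasticity. It is consistent once $n$ exceeds $m^{r+1/2}$ by a logarithmic factor, where the integer $r$ measures the imbalance of the systematic component. If that component is $\mathbb N(\mu,1)$, then $r$ rises by one each time $|\mu|$ passes the largest zero of a Hermite polynomial. For every $\mu\ne0$, we prove that $r+1/2$ is the exact threshold exponent for U-statistics of polynomially growing order, a standard proxy for feasible computation. The lower bound holds even with normal covariates and index dependence, in a model where no choice of class weights rescues the SVM.
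\end{abstract}

\section{Introduction}

A binary choice model (BCM) with many covariates is usually fitted by a convex classifier such as logistic regression or the support vector machine (SVM). Ruud (1983), Li and Duan (1989) and Chang, Park and Yan (2025, 2026) justify this practice under two restrictions. The conditional mean of the covariates given the systematic component must be linear, and the error may depend on the covariates only through that component. The maximum score estimator of Manski (1975, 1985) needs neither restriction, and it predicts optimally as soon as the sample size $n$ is large relative to the number $m$ of covariates. Maximizing the score is, however, NP-hard (Johnson and Preparata, 1978). Chang, Park and Yan (2026), who keep $m$ fixed, isolate a third obstacle: the SVM collapses under severe imbalance. It is natural to ask which of the three obstacles belong to particular classifiers, and which confront any feasible method when $m$ is large.

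We show that the first two can be removed for a broad class of covariate distributions, and we determine the price of the third. Let $V$ be the systematic component, and let $r\ge1$ be the first integer for which the matrix $(\E V^{1+i+j})_{i,j=0}^r$ is not definite. We call $r$ the \emph{order of imbalance}. We construct an estimator that takes $n^{3+o(1)}$ operations and is consistent whenever
\[
n\gg m^{r+1/2}(\log n)^{2r+4}.
\]
The covariates may have any log-concave distribution with a well-conditioned variance, or they may be independent dummies with individually small effects. The error needs only a zero conditional median and a uniform identification condition. The estimator uses no knowledge of $r$ or of either distribution.

For $V=_d\mathbb N(\mu,1)$, the exponent is $3/2$ when $0<|\mu|\le1$, it is $5/2$ when $1<|\mu|\le\sqrt3$, and it continues to rise at the largest zeros of the Hermite polynomials. We prove a matching lower bound for every $\mu\ne0$. There is a heteroskedastic probit model with normal covariates in which, if $n\le m^{r+1/2-\delta}$, every U-statistic of order up to a power of $m$ is asymptotically uncorrelated with the slope. This class contains all polynomials of the data up to that degree. The model satisfies both restrictions of the slope consistency literature, so these restrictions do not lower the exponent.

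The positive result rests on a dichotomy. Given a candidate slope, we examine the joint cumulants of the covariates with functions of the outcome and the candidate index. Either they reveal a step toward the true slope, or the first $2r+1$ moments of the true index given the outcome and the candidate index are polynomials in the candidate index alone. In the second case a linear conditional mean has appeared without being assumed. We show that the median restriction then forces the candidate to be correct.

The closest earlier work is in learning theory. For boundaries passing through the mean of log-concave covariates, Diakonikolas et al.\ (2020, 2021) give polynomial time methods under Massart and Tsybakov noise. For general boundaries, normal covariates and Massart noise, Diakonikolas et al.\ (2022) obtain complexity $m^{O(\log(1/\gamma))}$, where $\gamma$ is the probability of the smaller side of the boundary and the constant depends on the noise level. They also give a statistical query lower bound $m^{\Omega(\log(1/\gamma))}$. The discovery that imbalance has a computational cost is theirs. We obtain the exact exponent at every level of imbalance. We also attain it without normality, without knowing the distribution of the covariates, and under a noise condition weaker than both of those above. For normal covariates and a given single-index link, Damian et al.\ (2024) relate the feasible sample size to the first nonvanishing Hermite coefficient. Our upper bound does not require a single-index structure.

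Several of our tools come from elsewhere. Sign-matching polynomials and their duality with moment matching are used by Diakonikolas et al.\ (2022). Tensor unfolding goes back to Montanari and Richard (2014), and Damian, Lee and Bruna (2025) use a U-statistic version of it for normal covariates. Lemmas \ref{lem-appell} and \ref{lem-kernel} are versions of results of Liu and Li (2022). Diakonikolas et al.\ (2025) refine an index iteratively through conditional moments, and Diakonikolas, Kane and Ma (2026) study robust learning of index models with log-concave covariates. Our lower bound adapts the conditioning argument of Schramm and Wein (2022) to the statistics considered by Kunisky (2025).

The scope of the results should be kept in mind. We prove consistency but give no rate, and our tuning is chosen for the proof rather than for practice. The lower bound is a theorem about U-statistics. Like other low-degree bounds, it is evidence, not proof, about all polynomial time algorithms.

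Section 2 sets out the model and defines the order of imbalance. Section 3 presents the estimator and its consistency. Section 4 shows what imbalance does to the SVM and to U-statistics, and Section 5 concludes. All proofs are in the Appendix.

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean or operator norm and $|\xi|_p=(\E|\xi|^p)^{1/p}$. Tensors in $(\R^m)^{\otimes j}$ carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_F$. For such a tensor, $[T]$ is its arrangement as an $m\times m^{j-1}$ matrix, and $T^L$ is its orthogonal projection on $L^{\otimes j}$ for a subspace $L\subset\R^m$. Constants $C$ do not depend on $n$ or $m$.

\section{Preliminaries}

\subsection{Binary Choice Model with Many Covariates}

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$, where $X\in\R^m$ and
\[
Y=\sgn(V-U),\qquad V=\alpha_0+X'\beta_0,\qquad \|\beta_0\|=1,
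\]
with $\sgn(0)=1$. The dimension $m\le n$, the parameters and all distributions may change with $n$. Let $g(X)=\E(Y|X)$.

\begin{assumption}\label{a-median}
(a) $g(X)\sgn(V)\ge0$ almost surely, and (b) $\lim_{\delta\downarrow0}\limsup_n\PP\{|g(X)|\le\delta\}=0$.
\end{assumption}

\noindent Part (a) follows from $\med(U|X)=0$, and it makes $C_0(X)=\sgn(V)$ an optimal classifier. Part (b) is the uniform version of the requirement that the choice probability almost never equals $1/2$. It holds under Massart noise, where $|g|$ is bounded away from zero, and under Tsybakov noise, where the probability in (b) is bounded by a multiple of a power of $\delta$.

\begin{assumption}\label{a-design}
There is a constant $K$ for which one of the following holds for all $n$.

(a) For every $d\le m$ and every $m\times d$ matrix $A$ with orthonormal columns,
\[
\var f(A'X)\le K\log(2d)\,\E\|\nabla f(A'X)\|^2
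\]
for all continuously differentiable $f$ with $\E f(A'X)^2<\infty$.

(b) The components of $X$ are independent and bounded by $K$ in absolute value, and $\max_i|\beta_{0,i}|\to0$.
\end{assumption}

\noindent Part (a) holds if $X$ satisfies a Poincar\'e inequality with a bounded constant. It also holds for every log-concave $X$ with bounded $\|\var X\|$. Indeed, projections of $X$ are then log-concave, and Klartag (2023) shows that a log-concave distribution on $\R^d$ with variance $\Sigma$ has Poincar\'e constant at most $C\log(2d)\|\Sigma\|$. We do not require $\E(X|V)$ to be linear.

\begin{assumption}\label{a-index}
$V\to_dV_\infty$, where $\PP\{V_\infty=0\}=0$ and $0<\PP\{V_\infty>0\}<1$.
\end{assumption}

\subsection{Order of Imbalance}

Let $H_s=(\E V_\infty^{1+i+j})_{i,j=0}^s$. This is the matrix of the quadratic form $q\mapsto\E V_\infty q(V_\infty)^2$ on polynomials of degree at most $s$. If it is definite, no reweighting by the square of such a polynomial moves the mean of the systematic component to the boundary. We define the \emph{order of imbalance} as
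\[
r=\min\{s\ge1: H_s\text{ is neither positive nor negative definite}\}.
\]
It depends only on the distribution of the systematic component, so it describes the imbalance of the optimal classification rather than the raw share of each outcome. Let $z_s$ be the largest zero of $\mathrm{He}_s$, the monic orthogonal polynomial of degree $s$ for $\mathbb N(0,1)$.

\begin{lemma}\label{lem-order}
Under Assumptions \ref{a-design} and \ref{a-index}, $r$ is finite. If $V_\infty=_d\mathbb N(\mu,1)$ with $\mu\ne0$, then $r$ is the integer with $z_r<|\mu|\le z_{r+1}$, and $\sgn(\mu)H_{r-1}$ is positive definite.
\end{lemma}

\subsection{Joint Cumulants}

Define the symmetric tensors $A_j(x)$, the Appell polynomials of $X$, by
\begin{equation}\label{appell}
\frac{e^{u'x}}{\E e^{u'X}}=\sum_{j\ge0}\frac{\langle A_j(x),u^{\otimes j}\rangle}{j!}.
\end{equation}
For a function $\phi$ with $|\phi|\le1$, the tensor $T=\E\,\phi(Y,X)A_j(X)$ is the joint cumulant of $\phi(Y,X)$ with $j$ copies of $X$. Although $A_j$ is unknown, $T$ has a simple unbiased estimator. Let
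\[
\mathcal K_j(x_1,\ldots,x_j)=\sum_{i_1,\ldots,i_j=1}^j\frac{(-1)^{l-1}}{l\binom jl}\,x_{i_1}\otimes\cdots\otimes x_{i_j},
\]
where $l$ is the number of distinct values among $i_1,\ldots,i_j$. This is Fisher's $k$-statistic. From $j+1$ observations we form
\begin{equation}\label{kernel}
Z=j\,\phi(Y_1,X_1)\big\{\mathcal K_j(X_1,\ldots,X_j)-\mathcal K_j(X_2,\ldots,X_{j+1})\big\}.
\end{equation}
Lemma \ref{lem-kernel} shows that $\E Z=T$.

\section{Asymptotics for Cumulant Search Estimator}

\subsection{Identification by Cumulants}

Let $\psi_1,\psi_2,\ldots$ enumerate the functions $1\{y=\pm1\}\cos(\omega s)$ and $1\{y=\pm1\}\sin(\omega s)$ of $(y,s)$, with $\omega$ rational. For a candidate slope $w$, define
\[
T_{aj}(w)=\E\,\psi_a(Y,X'w)A_j(X),\qquad
\Delta_{aj}(w)=\big\langle T_{aj}(w),\,\beta_0^{\otimes j}-w^{\otimes j}\big\rangle .
\]
The next lemma is the central step of the paper. It says that cumulants of order at most $2r+1$ expose every incorrect candidate.

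\begin{lemma}\label{lem-ident}
Let Assumptions \ref{a-median}--\ref{a-index} hold, and let $w_n$ be nonrandom with $\|w_n\|\le2$. Suppose that, along a subsequence, $\Delta_{aj}(w_n)\to0$ for every $a\ge1$ and $1\le j\le2r+1$. Then $\var\big(X'(w_n-\beta_0)\big)\to0$ along that subsequence.
\end{lemma}

A tensor of order $j$ has $m^j$ entries, far more than our sample size. To improve a candidate, however, we only need the leading eigenvectors of the $m\times m$ matrix $[T][T]'$. About $m^{j/2}$ observations suffice for these.

\begin{lemma}\label{lem-conc}
Let Assumption \ref{a-design} hold, fix $j$, and let $T=\E\,\phi A_j(X)$ with $|\phi|\le1$. Let $\hat T_1$ and $\hat T_2$ be independent averages of $\nu\ge m^{3/2}$ independent copies of \eqref{kernel}, and put $\lambda=\log(2m)$. Then
\[
\Big(\E\big\|[\hat T_1][\hat T_2]'-[T][T]'\big\|^2\Big)^{1/2}
\le C\lambda^j\left(\lambda^2\,\frac{m^{j/2}+m}{\nu}+\sqrt{\frac m\nu}\right).
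\]
Moreover, for every subspace $L$ of dimension $d$,
\[
\|T^L\|_F^2\le C(\log2d)^j,\qquad \E\|\hat T_1^L-T^L\|_F^2\le C(d\log2d)^j/\nu .
\]
The constant depends only on $j$ and $K$.
\end{lemma}

\subsection{The Estimator and Its Consistency}

The \emph{cumulant search estimator} builds a short list of slopes and maximizes the score over that list. Set
\[
N=\lceil(\log n)^{1/4}\rceil,\qquad d=\min\{m,\lceil N^{\log N}\rceil\}.
\]
Divide the sample into $N^2$ equal blocks, and each block into three equal parts, ignoring remainders. Start from the list $\mathcal W_0=\{0\}$. For $l=1,\ldots,N^2$, the list $\mathcal W_l$ consists of $\mathcal W_{l-1}$ and the children of its members. The children of $w$ are obtained by carrying out the following steps for every $a\le N$ and every $j\le N$ with $m^j\le n^2$.
\begin{enumerate}
\item On each part of block $l$, average \eqref{kernel} with $\phi=\psi_a(Y,X'w)$ over disjoint groups of $j+1$ observations. Call the averages $\hat T_1,\hat T_2,\hat T_3$.
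\item Let $L$ be the span of the $d$ leading left singular vectors of $[\hat T_1][\hat T_2]'$.
\item Let $e_1,\ldots,e_d$ be an orthonormal basis of $L$ consisting of eigenvectors of $[\hat T_3^L][\hat T_3^L]'$. The vectors $w\pm e_i/N$ are children of $w$.
\end{enumerate}
Finally, let $(\hat\alpha,\hat\beta)$ maximize the score
\[
Q_n(\alpha,\beta)=\frac1n\sum_{i=1}^nY_i\sgn(\alpha+X_i'\beta)
\]
over $\alpha\in\R$ and $\beta\in\mathcal W_{N^2}$. Rescale the pair so that $\|\hat\beta\|=1$ unless $\hat\beta=0$, and let $\hat C(x)=\sgn(\hat\alpha+x'\hat\beta)$. We count real arithmetic operations, charging the usual cubic cost for a singular value decomposition.

\begin{theorem}\label{thm-main}
The cumulant search estimator takes $n^{3+o(1)}$ operations. If Assumptions \ref{a-median}--\ref{a-index} hold and
\begin{equation}\label{size}
\frac{m^{r+1/2}(\log n)^{2r+4}}{n}\to0,
\end{equation}
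then $Q_n(\hat\alpha,\hat\beta)\ge\max_{\alpha\in\R,\beta\in\R^m}Q_n(\alpha,\beta)-o_p(1)$, and for a new observation $X$,
\[
\PP\big\{\hat C(X)\ne C_0(X)\,\big|\,\text{data}\big\}\to_p0 .
\]
\end{theorem}

\noindent The estimator thus solves the maximum score problem up to a vanishing error, and its classifier is asymptotically optimal. The parameters are recovered as well.

\begin{corollary}\label{cor-slope}
Let the conditions of Theorem \ref{thm-main} hold, and let the smallest eigenvalue of $\var X$ be bounded away from zero. If $X$ is log-concave or satisfies Assumption \ref{a-design}(b), then
\[
\|\hat\beta-\beta_0\|\to_p0\quad\text{and}\quad \hat\alpha-\alpha_0+(\hat\beta-\beta_0)'\E X\to_p0 .
\]
\end{corollary}

\section{Imbalance as a Computational Barrier}

In this section $X=_d\mathbb N(0,I_m)$ and $\alpha_0=\mu\ne0$ is fixed. Thus $V=_d\mathbb N(\mu,1)$ and $z_r<|\mu|\le z_{r+1}$.

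\subsection{Failure of SVM and Logistic Regression}

\begin{lemma}\label{lem-link}
There is a smooth function $G$, depending only on $\mu$, such that $|G|\le1/6$, $G'(0)>0$, $vG(v)>0$ for $v\ne0$, and $G(V)$ is uncorrelated with $V,V^2,\ldots,V^{2r}$.
\end{lemma}

Let $\Phi$ be the standard normal distribution function, and let $s(v)=v/\Phi^{-1}\big((1+G(v))/2\big)$, extended continuously to $v=0$. This function is smooth and positive. Take $U=s(V)U_0$, with $U_0$ standard normal and independent of $X$. Then $\E(Y|X)=G(V)$. We call this heteroskedastic probit model the \emph{moment matching model}. It satisfies Assumptions \ref{a-median}--\ref{a-index}, index dependence and the linear conditional mean condition.

\begin{proposition}\label{prop-svm}
In the moment matching model, let $\ell(y,\cdot)$ be nonnegative and convex for $y=\pm1$, and let $p$ be a polynomial on $\R^m$ of degree at most $2r$. Then
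\[
\E\,\ell(Y,p(X))\ge\E\,\ell(Y,\E p(X)).
\]
For the linear SVM and logistic regression, with any positive class weights, every population minimizer has zero slope.
\end{proposition}

\noindent Neither class weights nor polynomial kernels of degree at most $2r$ can therefore improve on a constant in the population problem.

\begin{remark}
Proposition \ref{prop-svm} shows that Theorem 4.2 of Chang, Park and Yan (2026), on the class-weighted SVM, and Theorem 3.3 of Chang, Park and Yan (2025), on quasi-maximum likelihood, need an additional hypothesis. Both proofs use $\E(V|Y=1)>\E(V|Y=-1)$. This inequality holds if the choice probability increases in $V$, but it does not follow from the median restriction and index dependence. Their theorem on the unweighted SVM is not affected.
\end{remark}

\subsection{Exact Threshold for U-Statistics}

By a \emph{U-statistic of order $D$} we mean any sum of square integrable functions, each depending on at most $D$ of the $n$ observations. The functions need not be symmetric or easy to compute, and they may use knowledge of $\mu$ and $G$. The class contains every polynomial of degree $D$ in the data. In particular, it contains the entries of powers of sample moment matrices, on which spectral methods are based.

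\begin{theorem}\label{thm-lower}
In the moment matching model, let $\beta_0$ be uniformly distributed on the unit sphere, and let $k=2r+1$.

(a) Let $\varepsilon^2=nD(kD/m)^{k/2}$. If $\varepsilon\le1/6$, then every U-statistic $f$ of order $D$ and every square integrable function $\chi(\beta_0)$ satisfy
\[
\operatorname{cov}\big(f,\chi(\beta_0)\big)^2\le25\,\varepsilon^2\,\var f\,\var\chi(\beta_0).
\]
In particular, let $n\le m^{r+1/2-\delta}$ and $D\le m^{\delta/(r+2)}$ for some $\delta>0$. As $m\to\infty$, any vector $\tilde\beta$ and matrix $\tilde B$ whose entries are U-statistics of order $D$ satisfy
\[
\E\|\tilde\beta-\beta_0\|^2\ge1-o(1),\qquad \E\|\tilde B-\beta_0\beta_0'\|_F^2\ge1-o(1).
\]

(b) If $n\ge m^{r+1/2+\delta}$ for some $\delta>0$, there is a matrix $\tilde B$ of U-statistics of bounded order with $\E\|\tilde B-\beta_0\beta_0'\|_F^2\to0$ as $m\to\infty$.
\end{theorem}

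\noindent Below the threshold, these statistics do asymptotically no better than the estimator that is identically zero. This is not for lack of information in the data. The final steps in the proofs of Theorem \ref{thm-main} and Corollary \ref{cor-slope} show that unrestricted maximum score is consistent in this model whenever $n/m\to\infty$. Table \ref{tab} lists the first four regimes.

\begin{table}[h]
\centering
\caption{Threshold sample size for $V=_d\mathbb N(\mu,1)$}\label{tab}
\medskip
\begin{tabular}{cccc}
\toprule
Range of $|\mu|$ & Smallest value of $\Phi(-|\mu|)$ & $r$ & Sample size\\
\midrule
$(0,\,1]$ & 0.159 & 1 & $m^{3/2}$\\
$(1,\,1.732]$ & 0.042 & 2 & $m^{5/2}$\\
$(1.732,\,2.334]$ & 0.010 & 3 & $m^{7/2}$\\
$(2.334,\,2.857]$ & 0.002 & 4 & $m^{9/2}$\\
\bottomrule
\end{tabular}

\medskip
\parbox{0.9\textwidth}{\footnotesize Notes: The endpoints are $z_1,\ldots,z_5$, rounded. The quantity $\Phi(-|\mu|)$ is the probability of the smaller side of the optimal boundary. Sample sizes refer to the least favorable error distribution and ignore factors $m^{o(1)}$.}
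\end{table}

\section{Conclusion}

For log-concave covariates, and for many independent bounded ones, the BCM can be estimated in polynomial time under a median restriction, with no linear conditional mean and no index dependence. The sample size we need is governed by one integer, the order of imbalance. For a normal systematic component with nonzero mean, the exponent $r+1/2$ coincides with the exact threshold for U-statistics, and this threshold applies even when both classical restrictions hold. We do not claim that the exponent is sharp at $\mu=0$ or for each nonnormal distribution of the systematic component. Rates of convergence above the threshold remain to be studied.

\section*{Appendix}
\appendix

\section{Proofs of Lemmas \ref{lem-order} and \ref{lem-ident}}

Under Assumption \ref{a-design}, the variables $w'(X-\E X)$ with $\|w\|\le2$ have exponential tails, uniformly in $n$ and $w$. In case (a) this is the standard consequence of a Poincar\'e inequality (Gromov and Milman, 1983). In case (b) it follows from Hoeffding's inequality. By Assumption \ref{a-index}, $\E V$ is therefore bounded and $V_\infty$ has exponential tails.

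\begin{proof}[Proof of Lemma \ref{lem-order}]
Polynomials are dense in $L^2$ of any finite measure with exponential tails. Apply this to $|v|$ times the distribution of $V_\infty$, and approximate $1\{v>0\}$ and $1\{v<0\}$. We obtain polynomials $q$ for which $\E V_\infty q(V_\infty)^2$ takes either sign, so $r<\infty$.

In the normal case, write the form in the orthonormal Hermite basis. Its matrix is $\mu I$ plus the Jacobi matrix of order $s+1$, whose eigenvalues are the zeros of $\mathrm{He}_{s+1}$ (Szeg\H o, 1975). These zeros are symmetric about the origin. Hence $H_s$ is definite, with the sign of $\mu$, if and only if $|\mu|>z_{s+1}$. The claim follows since $0=z_1<z_2<\cdots$.
\end{proof}

\begin{lemma}\label{lem-limit}
Let Assumptions \ref{a-design} and \ref{a-index} hold, and let $W=a_n+X'w_n$ have bounded mean, with $\|w_n\|\le2$. Every subsequence has a further subsequence along which $(V,W)$ converges in distribution, with all moments, to some $(V_\infty,W_\infty)$ with the following property. Under Assumption \ref{a-design}(a), the supports of $V_\infty$ and $W_\infty$ are intervals. Under Assumption \ref{a-design}(b), $V_\infty$ is normal and $W_\infty=cV_\infty+\xi$, with $c$ constant and $\xi$ independent of $V_\infty$.
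\end{lemma}

\begin{proof}
The tail bound gives tightness and convergence of moments. In case (a), the inequality $\var f(W)\le4K\,\E f'(W)^2$ passes to the limit for smooth bounded $f$ with bounded derivative. If the support of $W_\infty$ had a gap, a function rising from $0$ to $1$ inside the gap would violate it. The same argument applies to $V_\infty$.

In case (b), let $\delta_n=\max_i|\beta_{0,i}|$ and $I=\{i:w_{n,i}^2>\delta_n\}$. Then $|I|\le4/\delta_n$, so $\sum_{i\in I}\beta_{0,i}^2\le4\delta_n\to0$. The components in $I$ thus contribute negligibly to $V-\E V$. By Lindeberg's theorem, the centered contributions of the other components to $V$ and $W$ have a jointly normal, possibly degenerate, limit along a subsequence. They are independent of the components in $I$. Regressing the second normal limit on the first gives the representation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-ident}]
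Let $W=\E V+w_n'(X-\E X)$. Take any further subsequence along which Lemma \ref{lem-limit} applies and $(Y,V,W,g(X))$ converges in distribution. In the rest of this proof, $(Y,V,W,\Gamma)$ denotes the limit. It suffices to show that $\sigma^2:=\E(V-W)^2=0$.

The identity $\E(Y|X)=g(X)$, tested against bounded continuous functions, and Assumption \ref{a-median} give
\begin{equation}\label{limit-median}
\E(Y|V,W,\Gamma)=\Gamma,\qquad \Gamma V\ge0,\qquad \Gamma\ne0\quad\text{almost surely.}
\end{equation}

\emph{Conditional moments.} For a scalar variable $\xi$, let $a_j^\xi$ be its Appell polynomial, defined as in \eqref{appell}. It is monic of degree $j$, and its coefficients are polynomials in the moments of $\xi$. Before passing to the limit, \eqref{appell} gives $\langle A_j(X),\beta_0^{\otimes j}\rangle=a_j^V(V)$ and $\langle A_j(X),w_n^{\otimes j}\rangle=a_j^W(W)$. Also, $e^{i\omega W}$ and $e^{i\omega X'w_n}$ differ by a nonrandom factor of modulus one. The hypothesis therefore implies, in the limit,
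\[
\E\,1\{Y=y\}e^{i\omega W}\big(a_j^V(V)-a_j^W(W)\big)=0
\]
for $y=\pm1$, $j\le2r+1$ and all rational $\omega$. By continuity and uniqueness of Fourier transforms, $\E(a_j^V(V)|Y,W)=a_j^W(W)$. It follows that $\E(p(V)|Y,W)$ is a polynomial in $W$ alone for every polynomial $p$ of degree at most $2r+1$. Since $\E V=\E W$, the cases $j=1,2$ give
\[
\E(V|W)=W,\qquad \E(V^2|W)=W^2+\sigma^2 .
\]
Together with \eqref{limit-median}, we find for every polynomial $p$ of degree at most $2r$ that
\begin{equation}\label{key}
\E\big(|\Gamma V|\,p(V)\,\big|\,W\big)=\E\big(YVp(V)\,\big|\,W\big)=\E(Y|W)\,\E\big(Vp(V)\,\big|\,W\big).
\end{equation}

\emph{The candidate index avoids the boundary.} Suppose that $\sigma>0$. Then $\PP\{V\ne0|W\}>0$, and \eqref{key} with $p=1$ gives $W\,\E(Y|W)>0$ almost surely. Using \eqref{key} with $p=1,v,v^2$, the matrix
\[
\E(Y|W)\begin{pmatrix}W&W^2+\sigma^2\\ W^2+\sigma^2&\E(V^3|W)\end{pmatrix}
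\]
is positive semidefinite. Taking determinants gives $W\,\E(V^3|W)\ge\sigma^4$. The left side is a polynomial in $W$ that vanishes at zero. Hence $|W|$ is bounded away from zero.

\emph{The candidate index has one sign.} Under Assumption \ref{a-design}(a), the support of $W$ is an interval, so $W$ has a constant sign $\varsigma$. Under Assumption \ref{a-design}(b), $W=cV+\xi$ would have full support if $c\ne0$. Thus $c=0$, and $W=\E(V|W)=\E V$ again has a constant sign $\varsigma$.

\emph{Contradiction.} We now have $0<\varsigma\,\E(Y|W)\le1$. For a nonzero polynomial $q$ of degree at most $r$, apply \eqref{key} with $p=q^2$, divide by $\varsigma\,\E(Y|W)$ and take expectations. This gives
\[
\varsigma\,\E Vq(V)^2\ge\E|\Gamma V|q(V)^2>0,
\]
where the last inequality holds because $V$ has infinite support. So $H_r$ is definite, contrary to the definition of $r$. Therefore $\sigma=0$.
\end{proof}

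\section{Proof of Lemma \ref{lem-conc}}

\begin{lemma}\label{lem-appell}
Under Assumption \ref{a-design}, if $\dim L=d$ and $B\in L^{\otimes j}$, then $|\langle B,A_j(X)\rangle|_6\le C(\log2d)^{j/2}\|B\|_F$.
\end{lemma}

\begin{proof}
Suppose first that $X$ has Poincar\'e constant $\kappa$. Let $f$ be a polynomial in $X$ with mean zero. Applying the Poincar\'e inequality to $f^3$, and then H\"older's inequality, gives
\[
|f|_6^6\le(\E f^3)^2+9\kappa\,\E f^4\|\nabla f\|^2\le|f|_6^4\Big(|f|_2^2+9\kappa\big|\|\nabla f\|\big|_6^2\Big).
\]
The Poincar\'e inequality for $f$ and Minkowski's inequality now yield $|f|_6^2\le10\kappa\sum_i|\partial_if|_6^2$.

We may take $B$ symmetric. By \eqref{appell}, $\E A_j(X)=0$ for $j\ge1$ and $\partial_i\langle B,A_j\rangle=j\langle B_i,A_{j-1}\rangle$, where $B_i$ is the $i$th slice of $B$. Induction on $j$ gives
\[
|\langle B,A_j(X)\rangle|_6\le j!\,(10\kappa)^{j/2}\|B\|_F .
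\]
In case (a), apply this bound to the projection of $X$ on $L$, whose Appell tensors are the $A_j(X)^L$.

In case (b), let $\zeta=_d\mathbb N(0,I_m)$ be independent of $X$. A variable bounded by $K$ plus an independent standard normal variable has a Poincar\'e constant depending only on $K$ (Bardet et al., 2018). By tensorization, so does $X+\zeta$. By \eqref{appell}, $A_j(X)$ is the conditional mean given $X$ of the $j$th Appell tensor of $X+\zeta$. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem-kernel}
Under Assumption \ref{a-design}, the tensor \eqref{kernel} has mean $T$. If $\dim L=d$ and $B\in L^{\otimes j}$, then $|\langle B,Z\rangle|_6\le C(\log2d)^{j/2}\|B\|_F$.
\end{lemma}

\begin{proof}
For a formal power series $M(u)$ with $M(0)=1$, consider the terms of degree $j$ in
\begin{equation}\label{kstat}
\log M(u)+\sum_{l=1}^j\frac{(-1)^{l-1}}{l\binom jl}\sum_{I\subset\{1,\ldots,j\},\,|I|=l}\ \prod_{i\in I}\left(\frac{e^{u'x_i}}{M(u)}-1\right).
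\end{equation}
Draw $x_1,\ldots,x_j$ independently from a finitely supported distribution with moment generating function $M_1$. Up to degree $j$, the mean of \eqref{kstat} is $\log M+\log(M_1/M)=\log M_1$, whatever $M$ is. A symmetric function of $j$ points is determined by such means: give the points masses $p_1,\ldots,p_j$ and read off the coefficient of $p_1\cdots p_j$. So the terms of degree $j$ do not depend on $M$.

For $M=1$ they equal $\langle\mathcal K_j,u^{\otimes j}\rangle/j!$. Taking instead $M(u)=\E e^{u'X}$ shows that
\[
\mathcal K_j(x_1,\ldots,x_j)=\kappa_j+\frac1j\sum_{i=1}^jA_j(x_i)+\mathcal R .
\]
Here $\kappa_j$ is the $j$th cumulant tensor of $X$. The remainder $\mathcal R$ is a linear combination, with coefficients depending only on $j$, of symmetrized products $A_{j_1}(x_{i_1})\otimes\cdots\otimes A_{j_l}(x_{i_l})$. In each product $l\ge2$, the indices $i_1,\ldots,i_l$ are distinct, and the orders are positive and sum to $j$.

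Each $A_{j_a}(X)$ has mean zero. Hence $\E(\mathcal K_j(X_1,\ldots,X_j)|Y_1,X_1)=\kappa_j+A_j(X_1)/j$, which gives $\E Z=T$.

The constant $\kappa_j$ cancels in \eqref{kernel}, so it remains to bound each product. Let $F$ be a random tensor independent of $X_1$. Conditioning on $F$ in Lemma \ref{lem-appell} and using Minkowski's inequality,
\[
|\langle B,A_{j_1}(X_1)\otimes F\rangle|_6^2\le C(\log2d)^{j_1}\sum_{\iota}|\langle B_\iota,F\rangle|_6^2,
\]
where $B_\iota$ runs over the slices of $B$ with the first $j_1$ indices fixed. Repeating this for each factor proves the bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-conc}]
The last two claims follow from Lemma \ref{lem-kernel}, applied to $B=T^L$ and to an orthonormal basis of $L^{\otimes j}$.

For the first claim we use Theorem I of Tropp (2016). If $S=\sum_iS_i$ is a sum of independent centered $d_1\times d_2$ matrices, $v=\max\{\|\E SS'\|,\|\E S'S\|\}$ and $c=4(1+2\lceil\log(d_1+d_2)\rceil)$, then
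\[
(\E\|S\|^2)^{1/2}\le\sqrt{cv}+c\,\big(\E\max_i\|S_i\|^2\big)^{1/2}.
\]
Let $\Xi=[Z-T]$ and $E_i=[\hat T_i-T]$. By Lemma \ref{lem-kernel}, there is $b$ with $b^2=C\lambda^j$ such that $\|T\|_F\le b$ and $|u'\Xi t|_6\le b\|u\|\|t\|$ for all vectors $u$ and $t$. Let $B$ be a fixed matrix with $m^{j-1}$ rows and at most $m^j$ columns. Summing over rows and columns,
\[
\|\E\,\Xi BB'\Xi'\|\le b^2\|B\|_F^2,\qquad \|\E B'\Xi'\Xi B\|\le b^2m\|B\|^2,\qquad \big|\|\Xi B\|_F\big|_6^2\le b^2m\|B\|_F^2 .
\]
The maximum of $\nu$ copies of $\|\Xi B\|^2$ therefore has mean at most $\nu^{1/3}b^2m\|B\|_F^2\le\nu b^2\|B\|_F^2$, because $m\le\nu^{2/3}$. Tropp's inequality gives
\begin{equation}\label{EB}
\E\|E_iB\|^2\le C\lambda^2b^2\big(\|B\|_F^2+m\|B\|^2\big)/\nu .
\end{equation}
With $B=I$ we get $\E\|E_2\|^2\le C\lambda^2b^2(m^{j-1}+m)/\nu$. We also have $\E\|E_2\|_F^2\le b^2m^j/\nu$. Now condition on $E_2$ and apply \eqref{EB} to $E_1$ with $B=E_2'$ to get
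\[
\E\|E_1E_2'\|^2\le C\lambda^4b^4(m^j+m^2)/\nu^2 .
\]
Finally, $\E\|E_i[T]'\|_F^2\le b^4m/\nu$. The claim follows, since the error to be bounded is $E_1E_2'+E_1[T]'+[T]E_2'$.
\end{proof}

\section{Proofs of Theorem \ref{thm-main} and Corollary \ref{cor-slope}}

\begin{proof}[Proof of Theorem \ref{thm-main}]
\emph{Operations.} The final list has at most
\[
(1+2dN^2)^{N^2}=\exp\{O(N^2\log^2N)\}=n^{o(1)}
\]
members. Each tensor has $m^j\le n^2$ entries, and each entry of \eqref{kernel} costs $O(j^{j+1})=n^{o(1)}$ operations. Since $m\le n$, Steps 1--3 cost $n^{3+o(1)}$ for each $(w,a,j)$. For each slope in the list, the best intercept is found by sorting.

\emph{A path through the lists.} Put $w_0=0$, and let $w_l$ be the vector closest to $\beta_0$ among $w_{l-1}$ and its children in round $l$. Then $w_{l-1}$ is independent of block $l$. Also $\|w_l-\beta_0\|\le1$, so $\|w_l\|\le2$.

If one of the directions $e$ computed at $w_{l-1}$ has $|e'(\beta_0-w_{l-1})|>1/N$, then
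\[
\|w_l-\beta_0\|^2<\|w_{l-1}-\beta_0\|^2-1/N^2 .
\]
This cannot occur in all $N^2$ rounds. Let $l_*$ be the first round in which it does not, and let $w_*=w_{l_*-1}$. Then $w_*\in\mathcal W_{N^2}$, and
\begin{equation}\label{stall}
|e'(\beta_0-w_*)|\le1/N\quad\text{for all directions $e$ computed at $w_*$ in round $l_*$.}
\end{equation}

\emph{Sampling errors.} Fix $a\ge1$ and $j\le2r+1$. By \eqref{size}, this pair is used for all large $n$, and each average contains $\nu\asymp n/N^2$ terms with $\nu\ge m^{3/2}$. In round $l$ at $w_{l-1}$, write $T=T_{aj}(w_{l-1})$ and
\[
\eta_l=\big\|[\hat T_1][\hat T_2]'-[T][T]'\big\|+\|\hat T_3^L-T^L\|_F .
\]
Apply Lemma \ref{lem-conc} conditionally on the earlier blocks and, for the second term, also on $L$. Since $N^4\asymp\log n$, $d=n^{o(1)}$ and $m\le n^{2/3}$,
\[
\E\sum_{l=1}^{N^2}\eta_l\le C\,\frac{m^{r+1/2}(\log n)^{2r+4}}n+n^{-1/6+o(1)}\to0 .
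\]
Hence $\eta:=\eta_{l_*}\to_p0$.

\emph{The discrepancies vanish at $w_*$.} All objects now refer to round $l_*$, and $P$ is the projection on $L$. If $d=m$, then $(I-P)[T]=0$. Otherwise, let $s_{d+1}$ denote the $(d+1)$th singular value. The choice of $L$, Weyl's inequality and Lemma \ref{lem-conc} give
\[
\|(I-P)[T]\|^2\le s_{d+1}\big([\hat T_1][\hat T_2]'\big)+\eta\le\frac{\|T\|_F^2}d+2\eta\le\frac{CN^{4j}}{N^{\log N}}+2\eta=o_p(1).
\]
By \eqref{stall} and Lemma \ref{lem-conc},
\[
\big\|[\hat T_3^L]'(\beta_0-w_*)\big\|\le\frac{\|\hat T_3^L\|_F}N\le\frac{C(\log N)^j+\eta}{N}=o_p(1).
\]
For a symmetric tensor $B$ and vectors $u,t$ of norm at most $2$, a telescoping sum shows that
\[
|\langle B,u^{\otimes j}-t^{\otimes j}\rangle|\le j2^{j-1}\|[B]'(u-t)\| .
\]
Use this with $B=T$ for the pairs $(\beta_0,P\beta_0)$ and $(w_*,Pw_*)$, and with $B=\hat T_3^L$ for the pair $(\beta_0,w_*)$. Since $\langle T,(Pu)^{\otimes j}\rangle=\langle T^L,u^{\otimes j}\rangle$, we obtain
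\[
|\Delta_{aj}(w_*)|\le C\Big(\|(I-P)[T]\|+\eta+\big\|[\hat T_3^L]'(\beta_0-w_*)\big\|\Big)=o_p(1).
\]
There are countably many pairs $(a,j)$. Placing all samples on one probability space, every subsequence thus has a further subsequence along which all these discrepancies vanish almost surely. Lemma \ref{lem-ident} gives
\[
(w_*-\beta_0)'(\var X)(w_*-\beta_0)\to_p0 .
\]

\emph{Selection by the score.} Let $\alpha_*=\E V-w_*'\E X$. Then $\alpha_*+X'w_*-V\to_p0$ for a new observation $X$. Since $\PP\{V_\infty=0\}=0$, the two indices have the same sign with probability approaching one.

Let $Q(\alpha,\beta)=\E\,Y\sgn(\alpha+X'\beta)$. By Assumption \ref{a-median}(a),
\begin{equation}\label{excess}
Q(\alpha_0,\beta_0)-Q(\alpha,\beta)=2\,\E|g(X)|\,1\{\sgn(\alpha+X'\beta)\ne C_0(X)\}.
\end{equation}
Thus $(\alpha_0,\beta_0)$ maximizes $Q$, and $Q(\alpha_*,w_*)=Q(\alpha_0,\beta_0)-o_p(1)$. Halfspaces have VC dimension $m+1$, so $\sup|Q_n-Q|=O_p(\sqrt{m/n})=o_p(1)$. Since $Q_n(\hat\alpha,\hat\beta)\ge Q_n(\alpha_*,w_*)$, the claim about the score follows, and \eqref{excess} is $o_p(1)$ at $(\hat\alpha,\hat\beta)$.

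For each $\delta>0$, the conditional probability that $\hat C(X)\ne C_0(X)$ is then at most $\PP\{|g(X)|\le\delta\}+o_p(1)$. Assumption \ref{a-median}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-slope}]
By Assumption \ref{a-index}, a constant classifier disagrees with $C_0$ with probability bounded away from zero for large $n$. Hence $\PP\{\hat\beta=0\}\to0$. By the subsequence argument used above, it suffices to consider nonrandom indices $W=\alpha_n+X'\beta_n$ with $\|\beta_n\|=1$ and $\PP\{\sgn W\ne\sgn V\}\to0$.

The variance of $W$ is bounded above and away from zero. Its mean is bounded, since otherwise $\sgn W$ would be asymptotically constant along a subsequence. Take a limit as in Lemma \ref{lem-limit}. It satisfies $V_\infty W_\infty\ge0$ almost surely.

If $X$ is log-concave, so is the limit. Its support is then a convex subset of $\{(v,w):vw\ge0\}$ containing points with $v>0$ and with $v<0$. If it had an interior, the interior would meet the line $v=0$ and would contain points with $vw<0$. So the support lies on a line, which must pass through the origin.

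Under Assumption \ref{a-design}(b), we have $W_\infty=cV_\infty+\xi$. Considering values of $V_\infty$ close to zero on either side shows that $\xi=0$.

In both cases $W_\infty=cV_\infty$ with $c>0$. Hence $\E(W-cV)^2\to0$, so $\|\beta_n-c\beta_0\|\to0$ and $c=1$. Both claims follow.
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Lemma \ref{lem-link}]
By symmetry we may take $\mu>0$. For a bounded function $h$, let $M(h)=(\E h(V)V^j)_{j=0}^{2r}$. Let $\mathcal C$ be the convex cone of the vectors $M(h)$ with $h\ge0$ smooth and compactly supported in $(0,\infty)$. We claim that $M(1)$ is an interior point of $\mathcal C$.

If not, a separating hyperplane gives a nonzero polynomial $p$ of degree at most $2r$ with $\E p(V)\le0$ and $\E h(V)p(V)\ge0$ for all such $h$. Then $p\ge0$ on $[0,\infty)$. Such a polynomial has the form $s_0(v)+vs_1(v)$, where $s_0$ and $s_1$ are sums of squares of degrees at most $2r$ and $2r-2$ (Szeg\H o, 1975, Section 1.21). Since $H_{r-1}$ is positive definite by Lemma \ref{lem-order}, we get $\E p(V)>0$, a contradiction.

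For small $\delta>0$ there is therefore an admissible $h$ with $M(h)=M(1)-\delta M(\tanh)$. Set $G=c(h+\delta\tanh)$, with $c>0$ so small that $|G|\le1/6$. Then $M(G)=cM(1)$, and $G$ has all the stated properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-svm}]
By normality, $\E(p(X)|V)$ is a polynomial of degree at most $2r$. So $p(X)$ is uncorrelated with $Y$, that is, $\E(p(X)|Y)=\E p(X)$. Jensen's inequality given $Y$ proves the first claim. If $p$ is affine and nonconstant, then $p(X)$ has full support given $Y$. The inequality is then strict for the hinge and logistic losses, which are not affine.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
(a) Let $c=\E G(V)$. Let $P_0$ be the distribution under which $X=_d\mathbb N(0,I_m)$ is independent of $Y$ and $\E Y=c$. In this part, norms of functions are taken in $L^2$ of products of $P_0$. Given $\beta_0=\beta$, an observation $o=(y,x)$ has distribution $(1+\ell_\beta)P_0$, where
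\[
\ell_\beta(y,x)=\frac{y\,\{G(\mu+x'\beta)-c\}}{1+cy},\qquad |\ell_\beta|\le\frac12 .
\]
The Hermite expansion of $G(\mu+\cdot)-c$ has no terms of degree below $k$. Mehler's formula therefore gives $|\int\ell_\beta\ell_{\bar\beta}\,dP_0|\le|\beta'\bar\beta|^k$. For independent uniform $\beta$ and $\bar\beta$, we have $\E(\beta'\bar\beta)^{2l}\le(2l-1)!!/m^l\le(l/m)^l$.

Put $\tau^2=(kD/m)^{k/2}$, so that $\varepsilon^2=nD\tau^2$. For a set $I$ of at most $D$ observations and a function $\chi$ with $\E\chi^2=1$, let $\pi_I^\chi(o_I)=\E_\beta\big[\chi(\beta)\prod_{i\in I}\ell_\beta(o_i)\big]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{pi}
\|\pi_I^\chi\|^2\le\E\big[|\chi(\beta)\chi(\bar\beta)|\,|\beta'\bar\beta|^{k|I|}\big]\le\big(\E(\beta'\bar\beta)^{2k|I|}\big)^{1/2}\le\tau^{2|I|}.
\end{equation}
Let $f=\sum_{|I|\le D}f_I$ be the Hoeffding decomposition under $P_0^n$, so that $f_I$ integrates to zero under $P_0$ in each argument. Define $\|f\|_*^2=\sum_I4^{-|I|}\|f_I\|^2$. We first bound $\|f\|_*$ by the second moment of $f$ under the actual distribution of the data.

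Draw $\tilde O_1,\ldots,\tilde O_n$ from $P_0$, independently of $\beta_0$. Independently for each $i$, let the $i$th observation equal $\tilde O_i$ with probability $1/2$, and otherwise draw it from $(1+2\ell_{\beta_0})P_0$. This gives the correct joint distribution of $\beta_0$ and the data. Given $(\tilde O,\beta_0)$, the observations are independent with distributions $\frac12\delta_{\tilde O_i}+\frac12P_0+\ell_{\beta_0}P_0$. The middle term annihilates $f_I$, so
\[
\E(f|\tilde O)=\sum_J2^{-|J|}F_J(\tilde O_J),\qquad
F_J=\sum_{I\supset J}\int f_I\,\pi^1_{I\setminus J}\,dP_0^{I\setminus J}.
\]
The $F_J$ are again Hoeffding components. With $F=\sum_JF_J$, Jensen's inequality gives $\E f^2\ge\|F\|_*^2$. By \eqref{pi},
\[
\|F_J-f_J\|\le\sum_{l\ge1}\tau^lu_{J,l},\qquad u_{J,l}=\sum_{I\supset J,\ |I\setminus J|=l}\|f_I\| .
\]
The sum defining $u_{J,l}$ has at most $n^l$ terms, and each $I$ occurs in it for at most $D^l$ sets $J$. Hence $\sum_J4^{-|J|}u_{J,l}^2\le(4nD)^l\|f\|_*^2$. Minkowski's inequality gives
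\[
\|F-f\|_*\le\sum_{l\ge1}(2\varepsilon)^l\|f\|_*\le\tfrac12\|f\|_*,
\]
and therefore $\|f\|_*^2\le4\,\E f^2$.

Now let $\E\chi=0$ and $\E\chi^2=1$. By \eqref{pi} and the Cauchy--Schwarz inequality,
\[
(\E f\chi)^2=\Big(\sum_{I\ne\emptyset}\int f_I\,\pi_I^\chi\,dP_0^I\Big)^2
\le\|f\|_*^2\sum_{s\ge1}(4n\tau^2)^s\le\frac{16\varepsilon^2}{1-4\varepsilon^2}\,\E f^2\le25\varepsilon^2\,\E f^2 .
\]
Replacing $f$ by $f-\E f$ proves the covariance bound.

Under the stated conditions on $n$ and $D$, we have $\varepsilon^2\le Cm^{-\delta}D^{r+3/2}\to0$. The mean squared error of $f$ as an estimator of any $\chi(\beta_0)$ is at least $(1-25\varepsilon^2)\var\chi(\beta_0)$. The variances of the entries of $\beta_0$ sum to $1$, and those of $\beta_0\beta_0'$ sum to $1-1/m$. This completes part (a).

(b) Take $\phi=Y$ and $j=k$ in \eqref{kernel}. By normality, $T=a\beta_0^{\otimes k}$ with $a=\E\,G(V)\mathrm{He}_k(V-\mu)$. If $a$ were zero, then $c\,\E Vq(V)^2=\E\,G(V)Vq(V)^2>0$ for all nonzero $q$ of degree at most $r$, and $H_r$ would be definite. So $a\ne0$.

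Let $\nu=\lceil m^{k/2+\delta/2}\rceil$. By Lemma \ref{lem-conc}, $a^{-2}[\hat T_1][\hat T_2]'=\beta_0\beta_0'+E$, where $\E(\|E\|^2|\beta_0)\le m^{-\gamma}$ for some $\gamma>0$ and all large $m$. Fix an integer $t>1/\gamma$. Let $\tilde B$ be the product of $t$ copies of this matrix computed from disjoint subsamples, which are available for large $m$. Its entries are U-statistics of order $2t(k+1)$.

Expand the product. The term with no error factor is $\beta_0\beta_0'$. A term with both kinds of factor has rank at most one, so its Frobenius and operator norms agree, and its mean square is at most $m^{-\gamma}$. The term with only error factors has mean squared Frobenius norm at most $m^{1-\gamma t}$. Both bounds tend to zero.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bardet, J.-B., N. Gozlan, F. Malrieu and P.-A. Zitt (2018): ``Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence,'' \emph{Bernoulli}, 24.

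Chang, Y., J. Y. Park and G. Yan (2025): ``Slope consistency of quasi-maximum likelihood estimator for binary choice models,'' arXiv:2505.02327, version of March 2026.

Chang, Y., J. Y. Park and G. Yan (2026): ``Using SVM to estimate and predict binary choice models,'' arXiv:2601.22659.

Damian, A., J. D. Lee and J. Bruna (2025): ``The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models,'' arXiv preprint.

Damian, A., L. Pillaud-Vivien, J. D. Lee and J. Bruna (2024): ``Computational-statistical gaps in Gaussian single-index models,'' \emph{COLT}.

Diakonikolas, I., V. Kontonis, C. Tzamos and N. Zarifis (2020): ``Learning halfspaces with Massart noise under structured distributions,'' \emph{COLT}.

Diakonikolas, I., D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis (2021): ``Efficiently learning halfspaces with Tsybakov noise,'' \emph{STOC}.

Diakonikolas, I., D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis (2022): ``Learning general halfspaces with general Massart noise under the Gaussian distribution,'' \emph{STOC}.

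Diakonikolas, I., G. Iakovidis, D. M. Kane and N. Zarifis (2025): ``Robust learning of multi-index models via iterative subspace approximation,'' arXiv preprint.

Diakonikolas, I., D. M. Kane and M. Ma (2026): ``Robust learning of multi-index models under logconcave distributions via weak partial learners,'' arXiv:2610.41961.

Gromov, M. and V. D. Milman (1983): ``A topological application of the isoperimetric inequality,'' \emph{American Journal of Mathematics}, 105.

Johnson, D. S. and F. P. Preparata (1978): ``The densest hemisphere problem,'' \emph{Theoretical Computer Science}, 6.

Klartag, B. (2023): ``Logarithmic bounds for isoperimetry and slices of convex sets,'' \emph{Ars Inveniendi Analytica}.

Kunisky, D. (2025): ``Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing,'' \emph{Annals of Statistics}, 53.

Li, K.-C. and N. Duan (1989): ``Regression analysis under link violation,'' \emph{Annals of Statistics}, 17.

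Liu, A. and J. Li (2022): ``Clustering mixtures with almost optimal separation in polynomial time,'' \emph{STOC}.

Manski, C. F. (1975): ``Maximum score estimation of the stochastic utility model of choice,'' \emph{Journal of Econometrics}, 3.

Manski, C. F. (1985): ``Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator,'' \emph{Journal of Econometrics}, 27.

Montanari, A. and E. Richard (2014): ``A statistical model for tensor PCA,'' \emph{NeurIPS}.

Ruud, P. A. (1983): ``Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models,'' \emph{Econometrica}, 51.

Schramm, T. and A. S. Wein (2022): ``Computational barriers to estimation from low-degree polynomials,'' \emph{Annals of Statistics}, 50.

Szeg\H o, G. (1975): \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society.

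Tropp, J. A. (2016): ``The expected norm of a sum of independent random matrices: an elementary approach,'' in \emph{High Dimensional Probability VII}, Birkh\"auser.

\endgroup
\end{document}
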